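# Sensitivity of Sparse Complex Networks: Which Modes Survive the Thermodynamic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean response of a network of identical linear units is a weighted sum over its eigenmodes. Angulo, Lippner, Liu and Barabási tied the emergence of new macroscopic behavior to the absence of a dominant mode, and estimated the weight of the leading one. We treat all modes at once. Our networks are configuration models with i.i.d. edge weights in $(0,1]$ and a fixed degree distribution that has finite mean and is not confined to $\{0,1,2\}$. We prove that the distribution of modal weight has a deterministic limit. If the degree distribution is unbounded, this limit can have atoms only at eigenvalues of finite trees. Under an explicit further condition on the degrees it has none, and then every eigenvector has vanishing weight. The condition holds for some distributions with Poisson tails, and for power laws with exponent $\gamma>2$ and minimum degree $d$ when $(d-1)\min\{\gamma-2,1\}\ge10$. When $(d-1)(\gamma-2)<1$, an atom at zero survives. Bounded degree distributions allow at most one additional atom.

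## 1. Introduction

A large system of simple units can respond to a stimulus in a way that no single unit does. For linear units, Angulo, Lippner, Liu and Barabási [1] reduced this form of emergence to the way the consensus vector $\mathbf 1=(1,\dots,1)^T$ is shared among the eigenvectors of the network. They showed that the leading eigenvector takes almost all the weight in Erdős–Rényi networks of mean degree $\gg\log^4N$. For scale-free networks they gave a bound on its weight that vanishes as $N\to\infty$. They concluded that emergence is particular to power-law degree distributions.

A bound on the leading eigenvector leaves two possibilities open. Another eigenvector may take the weight, or many eigenvectors with nearly equal eigenvalues may act as one mode. Work on localization [2–5] describes eigenvectors with very large eigenvalues. At fixed mean degree these carry a vanishing total weight, so it excludes neither possibility.

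Much is also known about the density of states of sparse networks [6–10]. The closest result to ours is due to Salez [9]: for unimodular random trees, atoms of the density of states come from finite subtrees. However, the density of states gives each eigenvector mass $1/N$, and cannot detect a single eigenvector aligned with $\mathbf 1$.

Here we determine where macroscopic modes can occur in random networks with a prescribed degree distribution. We first obtain the thermodynamic limit of the node responses. We then show that an unbounded degree distribution, however light its tail, excludes every macroscopic mode other than those at eigenvalues of finite trees. An explicit condition excludes these too. For power laws with $2<\gamma\le3$, this locates the required minimum degree up to a constant factor.

The recursion we use is the cavity equation. Its first half is standard [6], and versions of its second half have been used for leading eigenvectors and Katz centrality [11–13]. We also use the two-copy method of Aldous and Bandyopadhyay [14]. Our finite clusters are modeled on those of [9], and the use of rare resonances is inspired by Aizenman and Warzel [15].

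## 2. Model

As in [1], the node activities obey $g\,\mathbf x=\mathbf A\mathbf x$. The linear operator $g$ describes an isolated node and has Laplace symbol $g(s)$. The interaction matrix is $\mathbf A=W/\kappa$, where $W$ is the weighted adjacency matrix and $\kappa$ is the mean degree. The *node sensitivity* and *mean sensitivity* are
$$\mathbf S_N(s)=(g(s)-\mathbf A)^{-1}\mathbf 1,\qquad \bar S_N(s)=N^{-1}\mathbf 1^T\mathbf S_N(s).$$

Let $D$ be a nonnegative integer random variable with $p_k=\mathbb P(D=k)$. Throughout we assume
$$\kappa=\mathbb ED<\infty,\qquad \mathbb P(D\ge3)>0.\tag{1}$$
Take degrees $d_1,\dots,d_N$ with even sum, whose empirical distribution tends to $(p_k)$ and whose average tends to $\kappa$. Pair the half-edges uniformly at random. Give the edges independent weights distributed as $\rho\in(0,1]$; constant weights are allowed. Parallel edges add in $W$, and loops count twice.

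If $\sum d_i^2=O(N)$, this multigraph is simple with probability bounded away from zero [16]. Our results then also hold for uniform simple graphs with these degrees. By conditioning on degrees, they hold for Erdős–Rényi networks of fixed mean degree.

Define the excess degree $K$ and its generating function by
$$\mathbb P(K=k-1)=kp_k/\kappa,\qquad \psi(x)=\mathbb Ex^K.$$
The mean of $K$ may be infinite. A *branch* is a Galton–Watson tree with offspring $K$ and independent edge weights distributed as $\rho$. The *limit tree* consists of a root $o$ joined by such edges to $D$ independent branches.

## 3. Results

Let $\varphi_i$ be orthonormal eigenvectors of $W$, with eigenvalues $\lambda_i$. Put
$$w_i=\frac{\langle\mathbf 1,\varphi_i\rangle^2}{N},\qquad \mu_N=\sum_iw_i\delta_{\lambda_i},\qquad\text{so that}\qquad \bar S_N(s)=\int\frac{d\mu_N(t)}{g(s)-t/\kappa}.$$
A macroscopic mode is an atom of the limit of $\mu_N$. The network responds as a single mode when this limit is a point mass.

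### 3.1. Node-level sensitivity

Write $u^N(z)=(W-z)^{-1}\mathbf 1$, so that $\mathbf S_N(s)=-\kappa u^N(\kappa g(s))$. For $\operatorname{Im}z>0$, consider the recursion
$$G=\frac{-1}{z+\sum_{j=1}^K\rho_j^2G_j},\qquad h=G\Big(1-\sum_{j=1}^K\rho_jh_j\Big).\tag{2}$$
Here $(G,h)$ belongs to a branch and the $(G_j,h_j)$ belong to its child branches. The same formulas with $D$ in place of $K$ define a pair $(G^\circ,u)$ at the root of the limit tree.

**Theorem 1.** *Assume (1). Recursion (2) has a unique solution that is measurable in the branch and holomorphic in $z$, with $\operatorname{Im}G\ge0$ and $\mathbb E|u(z)|^2<\infty$. The empirical distribution of the entries of $u^N(z)$ converges in probability to the law of $u(z)$. Moreover, $\mu_N$ converges weakly in probability to the probability measure $\mu$ determined by*
$$\int\frac{d\mu(t)}{t-z}=\mathbb Eu(z).$$

In particular, $\bar S_\infty(s)$ exists whenever $g(s)$ is not real. For damped oscillators this includes every positive frequency.

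### 3.2. Network-level sensitivity

Let $d$ and $\Delta\le\infty$ be the minimum and supremum of the support of $D$. Let $\bar\rho$ be the maximum of the support of $\rho$, and set
$$b=2\bar\rho\sqrt{\Delta-1}.$$
Thus $(-b,b)=\mathbb R$ for every unbounded degree distribution.

Let $\mathcal E$ be the set of numbers that are, with positive probability, an eigenvalue of some finite tree with independent weights distributed as $\rho$. If $\rho$ has no atoms, then $\mathcal E=\{0\}$. Indeed, for $\lambda\neq0$ the determinant of $\lambda-W$ on a finite tree is a nonzero polynomial in the weights.

Our condition on the degrees is
$$d\ge3\quad\text{and}\quad (d-1)\psi'(x)>\frac{1-\psi(x)}{1-x}\quad\text{for all }1-\tfrac1d\le x<1.\tag{3}$$

**Theorem 2.** *Assume (1).*

*(a) Every atom of $\mu$ in $(-b,b)$ belongs to $\mathcal E$.*

*(b) If (3) holds, $\mu$ has no atom in $(-b,b)$.*

*(c) If $\Delta<\infty$, then $\mu$ has at most one atom outside $(-b,b)$, and it lies in $[b,\infty)$. There is an atom in $(b,\infty)$ if and only if $\|M_b\|>1$, for the matrix $M_b$ defined in (14). This is the case whenever $\mathbb E\rho\,\mathbb EK>b$.*

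*(d) The measure $\mu$ is a point mass if and only if $D$ and $\rho$ are both constant.*

Suppose that $D$ is unbounded and satisfies (3). Then $\mu$ has no atoms. By Theorem 1, for every sequence $\delta_N\to0$,
$$\max_iw_i\ \le\ \sup_{\lambda\in\mathbb R}\sum_{|\lambda_i-\lambda|\le\delta_N}w_i\ \longrightarrow\ 0\quad\text{in probability}.\tag{4}$$
This excludes both possibilities raised in the introduction. For scale-free networks we obtain the following.

**Theorem 3.** *Let $p_k\propto k^{-\gamma}$ for $k\ge d\ge1$, with $\gamma>2$, and let $\rho$ have any law on $(0,1]$.*

*(a) If $(d-1)\min\{\gamma-2,1\}\ge10$, then $\mu$ has no atoms and (4) holds.*

*(b) If $(d-1)(\gamma-2)<1$, then $\mu(\{0\})>0$.*

Smaller degrees can be checked directly. For example, (3) holds for $p_k=60/(k(k+1)(k+2))$, $k\ge5$. This is the limiting degree distribution of the Barabási–Albert networks simulated in [1].

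Heavy tails are not needed. Condition (3), and hence (4), holds when $D$ is a fixed Poisson variable plus a sufficiently large constant. For Erdős–Rényi networks of any fixed mean degree with uniform weights, Theorem 2 shows that $\mu$ is not a point mass and has no atom away from zero. These networks therefore also show new behavior. This is consistent with the Erdős–Rényi theorem of [1], where the mean degree diverges.

## 4. Outlook and concluding remarks

For the networks considered here, any randomness in the limiting degrees or weights prevents a single-mode response. Apart from the eigenvalues of finite trees, a macroscopic mode can survive only if the degree distribution is bounded.

This gives an example of the macroscopic irreversibility that motivates [1]. Consider the reversible dynamics $\imath\dot{\mathbf x}=\mathbf A\mathbf x$ with $\mathbf x(0)=\mathbf 1$. Its mean activity converges to a Fourier transform of $\mu$. If $D$ is unbounded and satisfies (3), Wiener's theorem shows that the long-time average of the squared modulus of this limit is zero, although $\|\mathbf x\|$ is conserved.

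We obtain no rate in (4), whereas [1] states a polynomial rate for the leading eigenvector. We do not decide whether $\mu$ can have a singular continuous part, or exactly which points of $\mathcal E$ are atoms when (3) fails. Networks with degree correlations, including preferential attachment itself, are not covered.

## Supplementary information

### S1. Proof of Theorem 1

Write $\eta=\operatorname{Im}z$ and $R=(W-z)^{-1}$. All resolvents below have norm at most $1/\eta$. Our assumptions imply that the degrees are uniformly integrable and that $\max d_i=o(N)$.

**Tightness.** Let $v$ be the indicator of the nodes that have degree at most $L$ and no neighbor of degree above $L$. Then $\|Wv\|\le L\sqrt N$ and $\|\mathbf 1-v\|^2\le2\sum_{d_i>L}d_i$. Since
$$\mu_N(|t|>M)^{1/2}\le\|\mathbf 1-v\|/\sqrt N+L/M,$$
the measures $\mu_N$ are tight.

For a half-edge at a node $x$, let $R^e$ be the resolvent with its edge deleted. Its *message* is the pair of holomorphic functions $(R^e_{xx},(R^e\mathbf 1)_x)$. Let $Q_N$ be the empirical law of the messages, and $\Pi_N$ that of the pairs $(R_{xx},u^N_x)$.

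We have $N^{-1}\sum_x|u_x^N|^2\le\eta^{-2}$. Integrating over discs and using Montel's theorem shows that $\Pi_N$ is tight for locally uniform convergence. Uniform integrability transfers this to the endpoints of a uniform edge. The resolvent identity then transfers it to $Q_N$. It therefore suffices to check approximate identities at fixed $z$.

**The recursion.** Fix $k\ge1$ with $p_k>0$. Independently choose two uniform nodes $o,o'$ of degree $k$, and $2k$ uniform half-edges. With probability tending to one, the edges at $o,o'$ and the chosen edges are $4k$ distinct edges. Condition on this and delete them, obtaining $W^0$ and $R^0$.

The deletion frees $6k$ half-edges away from $o,o'$. Call their nodes *marked*. Given $o,o'$ and the remaining network, these half-edges are assigned to their $6k$ roles uniformly at random. The deleted weights are independent of all this.

Restore only the last chosen edge $xy$, obtaining $R^1$, and let $v$ be a marked node coming from another edge. Given the resulting network and $v$, the edge $xy$ is uniform. Since $\sum_x|R^1_{vx}|^2\le\eta^{-2}$ and $\max d_i=o(N)$, both $R^1_{vx}$ and $R^1_{vy}$ tend to zero in probability, and $\mathbb P(v=x)\to0$. Hence
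$$R^0_{vx}=R^1_{vx}+\rho\,(R^1_{vx}R^0_{yx}+R^1_{vy}R^0_{xx})\to0.$$
By exchangeability, the marked nodes are distinct with high probability, and all entries of $R^0$ between distinct marked nodes tend to zero.

Let $B$ be the matrix of any subset of the deleted edges, and let $R^*$ be the resolvent of $W^0+B$. The values of $u^N$ at $o,o'$ and the marked nodes are tight. By the resolvent identity, so are those of $R^*\mathbf 1$. Thus, for marked $v$ and for $w$ equal to $\mathbf 1$ or a coordinate vector,
$$(R^*w)_v=(R^0w)_v-R^0_{vv}(BR^*w)_v+o(1)\tag{5}$$
in probability.

Equation (5) shows that the message of a freed half-edge at $v$ is $(R^0_{vv},(R^0\mathbf 1)_v)+o(1)$. These messages are therefore asymptotically exchangeable and independent of the deleted weights. Next, substitute (5) into row $o$ of $(W^0+B-z)R^*w=w$. This shows that $(R_{oo},u_o^N)$ and the messages at $o$ are given by (2), up to $o(1)$, from the $k$ or $k-1$ incoming messages.

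Take bounded continuous functions $f_1,\dots,f_k$ of a weight and a message. Let $a_N$ be the average, over nodes of degree $k$, of $\prod_jf_j$ evaluated on the incoming edges. Let $a_N'=\prod_j\int f_j\,d(\operatorname{law}(\rho)\otimes Q_N)$. Exchangeability shows that $\mathbb Ea_N^2$, $\mathbb Ea_Na_N'$ and $\mathbb Ea_N'^2$ differ by $o(1)$. Hence $a_N-a_N'\to0$ in $L^2$.

Summing over $k$, every subsequential limit $(\mu,Q,\Pi)$ almost surely has two properties: $Q$ is a distributional fixed point of (2), and $\Pi$ is the corresponding law of $(G^\circ,u)$.

Let $\chi(t)$ be a finite linear combination of $1$, functions $(t-z)^{-1}$ and their conjugates. Let $U_\chi$ be the same combination of $1$, $u(z)$ and $\overline{u(z)}$. The entries of $\chi(W)\mathbf 1$ have mean $\int\chi\,d\mu_N$ and mean square $\int|\chi|^2d\mu_N$. Therefore
$$\mathbb EU_\chi=\int\chi\,d\mu,\qquad \mathbb E|U_\chi|^2\le\int|\chi|^2d\mu.\tag{6}$$

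**Edge identities.** For a neighbor $j$ of the root, put $u_j=h_j-\rho_jG_ju_o$. Then
$$u_j+\rho_jG_ju_o=h_j,\qquad \sum_j\rho_ju_j-zu_o=1.\tag{7}$$
The expectation of a sum over the edges at $o$ is $\kappa$ times an expectation in the *joined tree*. This tree consists of two independent branches whose roots $x,y$ are joined by an edge of independent weight $\rho$. In it, (2) and (7) give
$$u_x=\frac{h_x-\rho G_xh_y}{1-\rho^2G_xG_y},\qquad u_y=\frac{h_y-\rho G_yh_x}{1-\rho^2G_xG_y}.\tag{8}$$
In particular, $u_j$ is the value of $u$ for the tree rerooted at $j$.

**Uniqueness.** Take two distributional fixed points with $u\in L^2$. Realize each as a family of messages on all vertices of one branch, with the two families conditionally independent given the branch. The child branches with their two families are then independent copies of the whole.

Let $z=\imath\eta$ with $\eta\ge2$. Recursion (2) gives $|G|\le1/\eta$ and $\operatorname{Im}G\ge\eta|G|^2\ge\eta^{-1}(1+K)^{-2}$. Let $\Xi_n$ be a sum of $n$ independent copies of $\rho^2(1+K)^{-2}$. From $G-G'=GG'\sum_j\rho_j^2(G_j-G_j')$ we get
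$$\mathbb E|G-G'|\le\mathbb E|G-G'|\sum_{k\ge1}\mathbb P(K=k)\,k\,\mathbb E(\eta+\Xi_{k-1}/\eta)^{-2}.$$
For some $c>0$, the variable $\Xi_{k-1}$ dominates $c\operatorname{Bin}(k-1,c)$. Hence
$$k\,\mathbb E(\eta+\Xi_{k-1}/\eta)^{-2}\le k\,\mathbb E(1+2\Xi_{k-1})^{-1}$$
is bounded in $k$. By dominated convergence the sum tends to zero as $\eta\to\infty$. Thus $G=G'$ for large $\eta$. This step does not involve $h$.

For such $\eta$, put $\tilde h=h-h'$ and $\tilde u=u-u'$. On the event $D=k$, we have $|\sum_j\rho_j\tilde h_j|\le(\eta+k/\eta)|\tilde u_o|$. The summands are independent, so $\tilde h\in L^2$. By (8), $\tilde u_x$ and $\tilde u_y$ are square integrable in the joined tree. By (7) and the symmetry between $x$ and $y$,
$$\eta\,\mathbb E|\tilde u_o|^2=\kappa\,\mathbb E\big[\rho\operatorname{Im}(\overline{\tilde u_x}\,\tilde u_y)\big]=0.$$
So the i.i.d. sum $\sum_{j\le k}\rho_j\tilde h_j$ vanishes, and $\tilde h=0$.

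By analyticity the two families agree for all $z$. The fixed point is therefore unique. Since two conditionally independent copies of it agree, it is a measurable function of the branch. By symmetry, it does not depend on the ordering of children. Finally, (6) determines $\mu$. ∎

### S2. The eigenfunction produced by an atom

Suppose that $\mu(\{\lambda\})>0$, and put $F^\eta=-\imath\eta\,u(\lambda+\imath\eta)$. As $\eta\downarrow0$, the functions $-\imath\eta/(t-\lambda-\imath\eta)$ converge boundedly to the indicator of $\{\lambda\}$. By (6), $F^\eta$ converges in $L^2$ to a real function $F$ of the rooted tree. Write $F_v$ for its value with root $v$. By (6) and (7),
$$\mathbb EF_o=\mu(\{\lambda\})>0,\qquad \mathbb EF_o^2<\infty,\qquad \sum_{j\sim o}\rho_jF_j=\lambda F_o.\tag{9}$$
The symmetry of the joined tree transfers almost sure statements from the root to its neighbors, and hence to all vertices.

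In the joined tree, condition on the branch $T$ at $y$. By (7), the point $(F^\eta_y,\rho F^\eta_x)$ lies on a complex line determined by $T$. Three conditionally independent samples of this point are thus collinear. Collinearity is the vanishing of a determinant, so it passes to the limit. Consequently, the affine hull of the conditional support of $(F_y,\rho F_x)$ is a point or a line in $\mathbb R^2$.

Give $T$ a *label* $X(T)\in\mathbb R\cup\{\infty,*\}$:

- $X=*$ if the hull is a point;
- $X=\infty$ if it is a line on which $\rho F_x$ is constant;
- otherwise $X$ is real, and the line is $F_y+X\rho F_x=H$ for a real number $H(T)$.

Define a function of the children's labels by
$$\Phi=\begin{cases}0&\text{if some }X_j=\infty,\\ -1/(\lambda+\sum_j\rho_j^2X_j)\in\mathbb R\cup\{\infty\}&\text{if all }X_j\text{ are real},\\ *&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Almost surely, $X=*$ or $X=\Phi$. If $X$ and all $X_j$ are real, then $H=-X\sum_j\rho_jH_j$.*

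*Proof.* For each child $j$, the point $(F_j,\rho_jF_y)$ lies almost surely in the hull attached to its branch.

If some $X_j=\infty$, then $T$ determines $F_y$, so $X\in\{0,*\}$. If no $X_j$ is $\infty$ but one is $*$, then $T$ determines $F_y$ and all $F_j$. By (9) it also determines $\rho F_x$, so $X=*$. If all $X_j$ are real, substituting $F_j=H_j-X_j\rho_jF_y$ in (9) gives
$$\rho F_x=\Big(\lambda+\sum_j\rho_j^2X_j\Big)F_y-\sum_j\rho_jH_j.$$
The hull is then this line or one of its points. ∎

### S3. Excluding the label $\infty$

Call a measurable labeling of branches *exact* if $X=\Phi$ almost surely. Its *cluster* is the connected component of the root among the vertices with label different from $0$. Let $\mathcal F_n$ be generated by the weighted branch down to depth $n$.

**Lemma 2.** *Let $X$ be an exact labeling that is not almost surely constant. For each $x\in\mathbb R\cup\{\infty\}$, the cluster is almost surely finite on $\{X=x\}$.*

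*Proof.* Choose $0<\delta<1/3$ so that every label has probability less than $1-\delta$. Call a value *likely* if it has probability at least $1-\delta$.

Suppose that $A,B$ are independent, each real or undefined, and that $A+B$ has a likely real value. An atom of $A+B$ is no larger than the largest real atom of either summand. So $A$ and $B$ have likely real values. These add up to the likely value of $A+B$, because $3\delta<1$. Write $\delta_A,\delta_B,\delta_{A+B}$ for the probabilities of missing the likely values. If exactly one summand misses, the sum misses. Hence
$$1-2\delta_{A+B}\le(1-2\delta_A)(1-2\delta_B).$$
By induction the same holds for any finite sum.

Now condition on $\mathcal F_n$. Suppose that a vertex $v$ has a likely label $x_v\notin\{0,*\}$. The event $X_v=x_v$ says that all children have real labels and $\sum_j\rho_j^2X_j=-\lambda-1/x_v$. So the children have likely real labels, and $1-2\delta_v\le\prod_j(1-2\delta_j)$.

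If $x$ is likely at the root, apply this repeatedly, stopping at vertices whose likely label is $0$. Vertices at depth $n$ have no likely label, so the process ends earlier. The stopping vertices have conditionally independent labels. All of them have label $0$ with conditional probability
$$\prod_v(1-\delta_v)\ge1-2\delta_{\rm root},$$
and in that case the cluster is finite.

By Lévy's zero–one law, $\delta_{\rm root}\to0$ on $\{X=x\}$ as $n\to\infty$. The same law, applied to finiteness of the cluster, completes the proof. ∎

**Lemma 3.** *If an exact labeling has $q=\mathbb P(X=\infty)>0$, then $\lambda\in\mathcal E$ and (3) fails.*

*Proof.* We have $r=\mathbb P(X=0)=1-\psi(1-q)>0$, so Lemma 2 applies. On $\{X=\infty\}$ the cluster is finite, and its vertices other than the root have real nonzero labels. Set $\phi=1$ at the root, and $\phi_j=-\rho_jX_j\phi_v$ for each child $j$ of $v$. The identity $X=\Phi$ says that $\phi$ is an eigenvector of the cluster with eigenvalue $\lambda$. There are countably many possible shapes, so $\lambda\in\mathcal E$.

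Now assume $d\ge3$. A *pattern* $C$ is a finite rooted tree together with the offspring numbers of its vertices. Let $\partial C$ be the set of their children outside $C$, so $|\partial C|\ge d-1$. Let $\theta_C$ be the probability that the branch begins with $C$, with weights such that labels $0$ on $\partial C$ produce cluster $C$ and root label $\infty$. Then
$$q=\sum_C\theta_Cr^{|\partial C|}.$$

Let $X'$ be the label of a conditionally independent copy of the branch given $\mathcal F_n$. Put
$$\alpha_n=\mathbb P(X=\infty,\ X'\ne\infty),\qquad \beta_n=\mathbb P(X=0,\ X'\ne0).$$
These are expected conditional variances of indicators. They decrease to zero from $q(1-q)$ and $r(1-r)$. By the definition of $\Phi$,
$$\beta_{n+1}=\psi(1-q)-\psi(1-q-\alpha_n).\tag{10}$$

Suppose that the two copies share a pattern and its weights, and that exactly one boundary label changes from $0$. Then every label on the path to the root changes. Writing $|v|$ for depth and summing over patterns whose boundary has depth at most $n$,
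$$\alpha_n\ge\sum_C\theta_C\sum_{v\in\partial C}\beta_{n-|v|}\prod_{w\in\partial C\setminus\{v\}}(r-\beta_{n-|w|}).\tag{11}$$

Every factor $r-\beta_j$ is at least $r^2$. Fix a pattern with $\theta_C>0$ and a deepest boundary vertex $v$. By (10) and (11), $\alpha_n>0$ implies $\alpha_{n+1+|v|}>0$. Hence all $\alpha_n$ are positive.

Divide (11) by $\alpha_n$, and use $\beta_{n-|v|}\ge\beta_{n+1}$, (10) and Fatou's lemma. This gives
$$1\ge\psi'(1-q)\sum_C\theta_C|\partial C|r^{|\partial C|-1}\ge(d-1)\psi'(1-q)\,\frac qr.$$
Thus the inequality in (3) fails at $x=1-q$.

It remains to show $q\le1/d$. Since $K\ge d-1$ and $q+r\le1$,
$$(1-q)\psi'(1-q)\ge(d-1)(1-r)\ge(d-1)q.$$
The last two displays give $(d-1)^2q^2\le r(1-q)\le(1-q)^2$. Hence $q\le1/d$. ∎

Lemma 3 also applies to the labeling of S2. To see this, replace every label by $\Phi$ of the children's labels, and repeat. Replacing arguments $*$ by other labels never changes a value of $\Phi$ different from $*$. By Lemma 1 and induction, each label therefore changes at most once, from $*$ to another value. Offspring numbers are finite, so the limit is an exact labeling. It retains every original label $\infty$.

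### S4. Regularity of real labels

We use the standard zero–one law for a branch that can be infinite. Suppose that a property holds for all finite branches, passes from a branch to all its child branches, and has probability $t<1$. Then $t\le\psi(t)$, so $t$ is the extinction probability. The property thus fails for almost every infinite branch.

The next lemma is auxiliary. The real recursion and the interval $(-b,b)$ also appear in [10], in a study of Lebesgue-almost every energy. We need a prescribed $\lambda$, so we give a direct proof.

**Lemma 4.** *Suppose that the branch is infinite with positive probability. Let $X$ be a real measurable function of the branch with $X=-1/(\lambda+\sum_j\rho_j^2X_j)$. If its law $\nu$ on infinite branches has no atoms, then $\nu$ is absolutely continuous.*

*Proof.* In Steps 1–3 we condition on an infinite branch.

*Step 1: a contracting recursion.* Take the first generation with at least three vertices whose branches are infinite, and let $v_1,v_2,v_3$ be the first three. From each, descend $n$ steps, always to the first child with an infinite branch. Cut off the three branches reached, and let $\omega_n$ be the remaining marked tree.

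The three labels $X_1,X_2,X_3$ that were cut off are independent of $\omega_n$ and i.i.d. with law $\nu$. Moreover,
$$X=\Psi_n(X_1,X_2,X_3)=\Psi_0(L_1X_1,L_2X_2,L_3X_3),$$
where the $L_i$ are Möbius maps determined by $\omega_n$. The map $\Psi_0$ does not depend on $n$. It is analytic, with nonzero partial derivatives, near $(X_{v_1},X_{v_2},X_{v_3})$. The $\omega_n$ exhaust the tree, so martingale convergence gives $(L_i)_*\nu\to\delta_{X_{v_i}}$ almost surely.

Put $\varepsilon=1/100$. Choose $\ell$ so that intervals of length $4\ell$ have $\nu$-mass at most $\varepsilon$. Choose finitely many *cells* $[j\ell,(j+1)\ell)$, each of positive mass, with total mass at least $1-\varepsilon$. With probability at least $1-7\varepsilon$, the value $X$ lies in a cell, and each $X_i$ lies in a cell $I_i$ at distance at least $\ell$ from the pole of $L_i$.

On this event $|L_i'|$ varies by a factor of at most $4$ on $I_i$. Since $(L_i)_*\nu$ tends to a point mass and $\nu$ has no atoms, $\sup_{I_i}|L_i'|\to0$ in probability there. Also, $X$ is almost surely not an endpoint of a cell.

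We can therefore fix $n$ large, and then $c>0$ small, so that the following event has probability at least $1-8\varepsilon$. Each $X_i$ lies in a cell $I_i$, the map $\Psi=\Psi_n$ sends $I_1\times I_2\times I_3$ into one cell, and on this box
$$c\le|\partial_i\Psi|\le\tfrac14,\qquad |\partial_i\partial_j\Psi|\le1/c.\tag{12}$$
Call this event $\mathcal G$. It depends only on $\omega_n$ and the three cells.

*Step 2: good branches.* Let $\mathcal G_0$ be the set of all infinite branches. Let $\mathcal G_{m+1}$ be the event that $\mathcal G$ holds and at least two of the three cut branches belong to $\mathcal G_m$. These events decrease. Since
$$\mathbb P(\mathcal G_{m+1}^c)\le8\varepsilon+3\,\mathbb P(\mathcal G_m^c)^2,$$
each has probability at least $5/6$. Call a branch *good* if it belongs to all of them. A branch is good exactly when $\mathcal G$ holds and at least two cut branches are good.

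Let $\nu_I$ be the law of $X$ given that the branch is good and $X\in I$, for cells where this has positive probability. These finitely many laws have no atoms, so their variances are bounded below.

Condition on $\omega_n$, on the three cells, on which cut branches are good, and on the label of the cut branch other than the first two good ones. This gives:

(★) Each $\nu_I$ is a mixture of measures $\Psi_*(\nu_{I'}\otimes\nu_{I''})$, where $\Psi:I'\times I''\to I$ satisfies (12).

*Step 3: Fourier decay.* We first claim that, for every $0<r\le\ell$, each $\nu_I$ is a mixture of measures with support diameter at most $r$ and variance at least $c_1r^2$.

Condition also on the second variable in (★). Iterate the resulting one-variable representation until the composite map first has derivative at most $r/\ell$ in absolute value throughout its cell. Intermediate images shrink geometrically. By (12), the ratio of the largest to the smallest absolute derivative of each composite is therefore uniformly bounded. At the stopping time the derivative is comparable to $r/\ell$, which proves the claim.

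Now iterate (★) $m$ times. Then $\nu_I$ is a mixture of images, under maps $\Theta$, of products of $2^m$ laws $\nu_{I_v}$. As the inputs vary, values $j$ levels above them vary by at most $\ell2^{-j}$. By (12) and the chain rule, there are numbers $a_v\ge c^m$ and a constant $C$ independent of $m$ such that, throughout the box,
$$a_v/C\le|\partial_v\Theta|\le a_v,\qquad \sum_{v,w}|\partial_v\partial_w\Theta|\le C.$$

For a frequency $t\ge c^{-m}/\ell$, decompose input $v$ by the claim, with $r_v=1/(ta_v)$. On each product of components, replace $\Theta$ by its linearization at a point of the support. The error in $t\Theta$ is at most $Cc^{-2m}/t$.

In the linearized $t\Theta$, the $2^m$ summands are independent. Each has range at most $1$ and variance at least $c_1/C^2$. For such a summand $V$ and an independent copy $V'$,
$$|\mathbb Ee^{\imath V}|^2=\mathbb E\cos(V-V')\le1-\tfrac23\operatorname{Var}V.$$
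Consequently,
$$|\hat\nu_I(t)|\le e^{-c_22^m}+Cc^{-2m}/t.$$
Taking $2^m$ of order $\log^2t$ gives $\hat\nu_I(t)=O(t^{-3/4})$. By Plancherel's theorem, $\nu_I$ has a density. So $\nu$ has a nonzero absolutely continuous part.

*Step 4: no singular part.* Let $B$ be a Lebesgue-null set carrying the singular part of $\nu$. If some child has an infinite branch with label outside $B$, then $X$ has a conditional density, and $X\notin B$ almost surely. Thus the property "finite, or $X\in B$" passes to all child branches. It has probability less than one by Step 3. The zero–one law gives $\nu(B)=0$. ∎

### S5. Proof of Theorem 2(a), (b) and (d)

Suppose that $\lambda\in(-b,b)$ is an atom, and that either $\lambda\notin\mathcal E$ or (3) holds. In the first case $F$ vanishes on finite trees, and in the second there are none. By (9), infinite branches have positive probability. By S3, the label $\infty$ almost surely does not occur.

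Fix $k\ge3$ with $p_k>0$, and $a$ in the support of $\rho$, such that
$$|\lambda|<2a\sqrt{k-1}.\tag{13}$$
Since $k\ge2\sqrt{k-1}$, it is impossible that $\rho=\lambda/k$ almost surely.

**The label $*$ does not occur.** Suppose it does. By Lemma 1, the property "finite, or $X\ne*$" passes to all child branches. It fails when one child has label $*$ and another has an infinite branch. By the zero–one law, almost every infinite branch has label $*$.

Hence $F_o$ is a function of any one infinite branch at $o$ and its connecting weight. Comparing two independent such branches shows that this function is constant. So $F$ is constant on infinite trees, and the constant is nonzero by (9). At a root of degree $k$, (9) gives $\rho_1+\dots+\rho_k=\lambda$ almost surely. This forces $\rho=\lambda/k$, a contradiction.

All labels are therefore real, $X$ is exact, and
$$F_o\Big(\lambda+\sum_{j\le D}\rho_j^2X_j\Big)=\sum_{j\le D}\rho_jH_j.$$

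**The labels have a density.** Suppose that $X$ is a constant $x$. Then $\sum_{j\le K}\rho_j^2$ is constant, and so equals $(k-1)a^2$. Thus $x$ is a real root of $(k-1)a^2x^2+\lambda x+1$, contrary to (13).

So $X$ is not constant. No label is $0$, so the cluster is the whole branch. By Lemma 2, the law $\nu$ of $X$ on infinite branches has no atoms. By Lemma 4, it has a density.

**The density is positive almost everywhere.** Let $\Sigma$ be the support of $\nu$ in the circle $\mathbb R\cup\{\infty\}$. It has no isolated points. By (13), the map
$$\tau(x)=\frac{-1}{\lambda+(k-1)a^2x}$$
is conjugate to a nontrivial rotation. By the recursion, $\tau$ sends the average of any $k-1$ points of $\Sigma\cap\mathbb R$ into $\Sigma$. In particular $\tau(\Sigma)\subset\Sigma$. For a rotation and a closed set, this implies $\tau(\Sigma)=\Sigma$.

Hence $\Sigma\cap\mathbb R$ is closed under averages of $k-1\ge2$ points, and is an interval. A proper closed arc mapped into itself contains a fixed point, so $\Sigma$ is the whole circle.

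The convolution of a density with a measure of full support is positive almost everywhere. Apply this to a root with $k-1$ infinite child branches. It follows that the density of $\nu$ is positive almost everywhere.

**Resonances.** For an infinite branch and an independent weight, put $Y=\rho^2X$ and $J=\rho H$. Then $Y$ has a density $f$ that is positive almost everywhere. Let $\Lambda_y$ be the law of $J$ given $Y=y$. For $k$ independent copies, $F\in L^2$ gives
$$\mathbb E\,\frac{(J_1+\dots+J_k)^2}{(\lambda+Y_1+\dots+Y_k)^2}<\infty.$$

Take intervals $U_1,\dots,U_k$ with rational endpoints whose sum is bounded away from $0$. Put $f_i(y)=\min\{1,f(y)\Lambda_y(U_i)\}$. The function $f_1*\dots*f_k$ is continuous, and it is integrable against $(\lambda+y)^{-2}$. So it vanishes at $-\lambda$.

There are countably many choices of the intervals. Hence, for almost every point of the hyperplane $\sum y_i=-\lambda$, the product $\Lambda_{y_1}\otimes\dots\otimes\Lambda_{y_k}$ is carried by $\{\sum J_i=0\}$. Independent variables with constant sum are constant. Thus $J=j(Y)$ for a measurable function $j$, and $\sum_ij(y_i)=0$ almost everywhere on the hyperplane.

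Since $k\ge3$, the sum $j(y_1)+j(y_2)$ is almost everywhere a function of $y_1+y_2$. This is Pexider's equation, and it forces $j$ to be affine. Indeed, $e_n=e^{\imath j/n}$ satisfies $e_n'\otimes e_n=e_n\otimes e_n'$ as distributions, so it is a multiple of $e^{\imath c_ny}$. From $e_n^n=e_1$ we get $c_n=c_1/n$. Then $j(y)-c_1y$ is almost everywhere constant modulo $2\pi n$ for every $n$, and hence constant.

The relation on the hyperplane now gives $J=c(Y+\lambda/k)$ for some real $c$.

If $c=0$, then $H=0$ on infinite branches. By Lemma 1, $H=0$ on finite branches too. On infinite trees $\lambda+\sum_j\rho_j^2X_j\ne0$ almost surely. So $F=0$, contrary to (9).

If $c\ne0$, take a branch with exactly $k-1$ children, all with infinite branches. Lemma 1 gives $H=-X\sum_jJ_j=c(1+\lambda X/k)$. Also $\rho H=c(\rho^2X+\lambda/k)$. Together these give
$$(\rho-\lambda/k)(\rho X-1)=0.$$
Here $X$ has no atoms and is independent of $\rho$. So $\rho=\lambda/k$ almost surely, again a contradiction. This proves (a) and (b).

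**Part (d).** If $\mu=\delta_\lambda$, then (6) gives $u=1/(\lambda-z)$. By (7), $\sum_{j\le D}\rho_j=\lambda$ almost surely, so $\rho$ and $D$ are constant. Conversely, if they are constant, the deterministic solution of (2) gives $u=1/(D\rho-z)$. ∎

### S6. Proof of Theorem 2(c)

Rescale so that $\bar\rho=1$, and put $s=(\Delta-1)^{-1/2}<1$. By the uniqueness of $G$ in S1, $\Gamma=-G$ is the root entry of $(z-W_T)^{-1}$, where $W_T$ is the weighted adjacency operator of the branch.

Counting closed walks writes $\Gamma$ as an odd power series in $1/z$ with nonnegative coefficients. It is dominated by the series of the $(\Delta-1)$-ary tree, which sums to $s$ at $z=b$. Hence $|\Gamma|\le s$ for $|z|\ge b$. For such $z$ and $n,l\ge0$, define
$$M_z(n,l)=\sqrt{r_nr_l}\binom{n+l}{n}\mathbb E\big[KZ^{-n-l-1}\big],\qquad r_n=\mathbb E\rho^{2n+1},\quad Z=z-\sum_{j=1}^{K-1}\rho_j^2\Gamma_j.\tag{14}$$

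**The spectrum of $M_t$ for $t\ge b$.** We have $Z\ge Z_0=s+1/s>2$. Let $M^0$ be the matrix with entries $(\Delta-1)\binom{n+l}{n}Z_0^{-n-l-1}$. Its entries are summable, so it is compact on $\ell^2$.

With $\tau_0(x)=1/(Z_0-x)$, this matrix sends the vector $(x^l)_l$ to $(\Delta-1)\tau_0(x)\,(\tau_0(x)^n)_n$. Here $\tau_0(s)=s$ and $\tau_0'(s)=s^2$. So $M^0$ is triangular on the successive derivatives of $(x^l)_l$ at $x=s$. These span a dense subspace, and $M^0$ is symmetric. Its eigenvalues are therefore $s^{-1},s,s^3,\dots$.

Next,
$$\langle v,M_tv\rangle=\mathbb E\Big[K\int_0^\infty e^{-yZ}\Big(\sum_n\sqrt{r_n}\,v_n\frac{y^n}{n!}\Big)^2dy\Big].$$
Thus $0\le M_t\le PM^0P$, where $P=\operatorname{diag}(\sqrt{r_n})$ is a contraction. The second eigenvalue of $M_t$ is consequently at most $s<1$.

The norm $\|M_t\|$ is continuous in $t$ by dominated convergence. For $t'>t$ we have $M_{t'}\le(t/t')M_t$ entrywise. So the norm decreases strictly to zero.

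**At most one atom.** Let $\lambda=\sigma t$ be an atom, with $t\ge b$ and $\sigma=\pm1$. Evaluate $\Gamma$ at $t$. By (7), $-\imath\eta h(\lambda+\imath\eta)$ converges in $L^2$ to a function $H$ of the branch. Passing to the limit in (2) gives
$$H=\sigma\Gamma\sum_{j\le K}\rho_jH_j,\qquad F_o=\frac{\sigma\sum_{j\le D}\rho_jH_j}{t-\sum_{j\le D}\rho_j^2\Gamma_j}.$$

Put $v_n=\sqrt{r_n}\,\mathbb E[H\Gamma^n]$. Then $v\in\ell^2$. Also $v\ne0$, since otherwise $\mathbb E[H\mid\Gamma]=0$ and $\mathbb EF_o=0$. Singling out one child and expanding
$$(Z-\rho^2\Gamma)^{-n-1}=\sum_l\binom{n+l}{n}(\rho^2\Gamma)^lZ^{-n-l-1}$$
gives $v=\sigma M_tv$. Hence $\sigma=1$ and $\|M_t\|=1$. At most one $t$ has this property, and $t>b$ requires $\|M_b\|>1$.

**Existence.** Suppose that $\|M_b\|>1$, and choose $t_*>b$ with $\|M_{t_*}\|=1$. For $z=\imath\eta$ with $\eta$ large, put $a_n=\sqrt{r_n}\,\mathbb E\Gamma^{n+1}$ and $v_n=-\sqrt{r_n}\,\mathbb E[h\Gamma^n]$. The same expansion gives $v=a+M_zv$. Expanding at the root of the limit tree then gives
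$$\int\frac{d\mu(t)}{z-t}=\mathbb E\frac1{z-\sum_{j\le D}\rho_j^2\Gamma_j}+\kappa\,a^T(I-M_z)^{-1}a.$$
Since $\|M_z\|\le\|M_{|z|}\|$, the right side is holomorphic for $|z|>t_*$, and it is real for real $z$. So $\mu$ is supported in $[-t_*,t_*]$, and the identity holds for all $|z|>t_*$.

Let $v_*$ be the positive unit leading eigenvector of $M_{t_*}$. The function $\langle v_*,M_zv_*\rangle$ is analytic at $t_*$. For real $z\downarrow t_*$, the Cauchy–Schwarz inequality gives
$$a^T(I-M_z)^{-1}a\ge\frac{\langle a,v_*\rangle^2}{\langle v_*,(I-M_z)v_*\rangle}\ge\frac{c}{z-t_*}$$
with $c>0$. Hence $\mu(\{t_*\})>0$. Finally, $\|M_b\|\ge M_b(0,0)\ge\mathbb E\rho\,\mathbb EK/b$. ∎

### S7. Proof of Theorem 3 and the examples

**Part (a).** Put $\alpha=\min\{\gamma-2,1\}$. For $j\ge d-1$, comparison with an integral gives
$$\frac{\mathbb P(K\ge j)}{\mathbb P(K=j)}\le1+\frac{j+1}{\gamma-2}\le\frac{2j}\alpha.$$
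Therefore
$$\frac{1-\psi(x)}{1-x}=\sum_{j\ge1}\mathbb P(K\ge j)x^{j-1}\le d-2+\frac2\alpha\psi'(x).$$

Since $\sum_{k\ge2d}k^{1-\gamma}\le2^{2-\gamma}\sum_{k\ge d}k^{1-\gamma}$, we have $\mathbb P(K\le2d-2)\ge\alpha/2$. For $d-1\le j\le2d-2$ and $x\ge1-1/d$,
$$jx^{j-1}\ge je^{-j/(d-1)}\ge2(d-1)e^{-2}.$$
So $\psi'(x)\ge\alpha(d-1)e^{-2}$. It follows that
$$\frac{1-\psi(x)}{1-x}\le\frac{2+e^2}{\alpha}\psi'(x)<(d-1)\psi'(x).$$
This is (3), and Theorem 2(b) applies with $b=\infty$.

**Part (b).** Call a node a hub if its degree exceeds $L$. The limiting fraction of hubs is of order $L^{1-\gamma}$. The limiting expected fraction of nodes of degree $d$ with only hubs as neighbors is of order $L^{d(2-\gamma)}$. By assumption, the second fraction is larger for large $L$. The matrix $W$ maps vectors supported on the second set to vectors supported on the hubs. Hence $\mathbb E\dim\ker W\ge cN$ for some $c>0$ and all large $N$.

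Take $z=\imath\eta$. The function $-\overline{G(-\bar z)}$ solves the same recursion as $G$. By uniqueness, $G=\imath V$ with $0<\eta V\le1$. The kernel bound and S1 give $\mathbb E[\eta\operatorname{Im}G^\circ]\ge c$. Removing a branch at the root increases $\operatorname{Im}G^\circ$, so $\mathbb E[\eta V]\ge c/\kappa$. Thus, for some $c'>0$, the event $B_\eta=\{\eta V\ge c'\}$ has probability at least $c'$ for all $\eta$.

Suppose that $\mu(\{0\})=0$. By (6), $\eta u\to0$ in $L^2$ as $\eta\downarrow0$. Take imaginary parts in the first identity of (7). If branch $j$ belongs to $B_\eta$, then
$$\operatorname{Re}u_o=\frac{\operatorname{Im}h_j}{\rho_jV_j}+o(1)$$
in probability. Comparing two independent such branches gives constants $t_\eta$ such that $\operatorname{Re}u=t_\eta+o(1)$ at a vertex with a branch in $B_\eta$.

Fix $k\ge d$. With probability bounded below, the root has degree $k$ and each neighbor has a child branch in $B_\eta$. This event is independent of the weights at the root. The second identity of (7) then gives $t_\eta(\rho_1+\dots+\rho_k)\to1$ in probability. This cannot hold for both $k=d$ and $k=d+1$. Hence $\mu(\{0\})>0$. ∎

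**The examples.** For $p_k=60/(k(k+1)(k+2))$, $k\ge5$,
$$4\psi'(x)-\frac{1-\psi(x)}{1-x}=-1-x-x^2+\sum_{j\ge4}\frac{18(j-1)}{(j+2)(j+3)}x^{j-1}.$$
After division by $x^3$, this is increasing. At $x=4/5$, the terms with $j\le10$ sum to more than $2.47$, while $1+x+x^2=2.44$. So (3) holds.

If $D$ is $d$ plus a fixed Poisson variable, then $(1-\psi(x))/(1-x)\le\mathbb EK=d+O(1)$. For $x\ge1-1/d$, we have $\psi'(x)\ge\mathbb P(K=d-1)(d-1)/e$, which is of order $d$. So (3) holds for large $d$.
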